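# When Is a Mean Embedding Analytical? A Classification on the Real Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many kernel methods need the mean embedding of a target distribution in closed form. Such formulas have been found one kernel–distribution pair at a time, with no indication of where the list ends. We settle two forms of this question on the real line. First, we determine all probability measures whose Gaussian-kernel embedding is, at every bandwidth, elementary, Liouvillian, or built from nested special functions. Any other measure has such a formula at only countably many bandwidths, although these can be dense. Second, we determine all continuous translation-invariant kernels that map closed-form densities to closed-form embeddings. They are exactly the piecewise exponential polynomials, which include the half-integer Matérn and Wendland kernels. As applications, we decide the beta, gamma and Student families at every bandwidth. We also prove that the logistic-normal integral and the log-normal Laplace transform have no closed form outside a countable set of variances.

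## 1 INTRODUCTION

A kernel represents a probability measure by a function, its mean embedding (Berlinet and Thomas-Agnan, 2004; Smola et al., 2007). The distance between two embeddings is the maximum mean discrepancy (MMD; Gretton et al., 2012), a standard tool for testing and calibration.

When one of the two measures is a model, one would like to use a formula for its embedding instead of simulating from it. Bayesian quadrature depends on such formulas (Briol et al., 2019). Chamakh and Szabó (2021) showed that they also give MMD estimators with tighter concentration, and they derived two new ones for financial applications. Briol et al. (2025) collected the known formulas in a dictionary.

These methods apply only when a formula exists, and the known formulas follow a narrow pattern. The Gaussian kernel has been paired with a few targets, such as the Gaussian, skew Gaussian and uniform laws. For the beta law, Chamakh and Szabó use a Matérn kernel instead. This raises two questions.

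1. Which distributions have an analytical embedding for the Gaussian kernel?
2. Which kernels give an analytical embedding for every analytical density?

Our **contributions** are the following.

1. We answer the first question for three notions of closed form, with no assumption on the distribution (Theorem 1). For the usual parametric families the answer holds at each single bandwidth (Theorem 2). In general a countable exceptional set is unavoidable (Theorem 3).
2. We answer the second question for all continuous translation-invariant kernels (Theorem 4).
3. We apply the criteria to common distributions and kernels, and to two integrals that are widely said to have no closed form.

Section 2 fixes the notation and Section 3 defines closed forms. The results are stated in Section 4 and applied in Section 5. The supplement contains the proofs.

## 2 NOTATIONS

This section defines the **notations** $\mu_k$, $k_t$, $g_t$, $\mathbb A$, $\chi_P$ and $K\langle y\rangle$.

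Throughout, $Q$ is a Borel probability measure on $\mathbb R$, and $\mathbb Q$ denotes the rationals. The mean embedding of $Q$ for a kernel $k$ is
$$\mu_k(Q)(x)=\int k(x,y)\,\mathrm dQ(y).$$
The Gaussian kernel with bandwidth $t>0$ is $k_t(x,y)=e^{-(x-y)^2/(2t)}$. Writing $g_t$ for the $\mathcal N(0,t)$ density, $\mu_{k_t}(Q)=\sqrt{2\pi t}\,(g_t*Q)$. This is an entire function of $x$.

Let $\partial=\mathrm d/\mathrm dx$, and let $\mathbb A$ be the ring of operators $P=\sum c_{ij}x^i\partial^j$ with complex coefficients. If $P\neq0$ has total degree $n$, define the non-zero polynomial
$$\chi_P(t)=\sum_{i+j=n}c_{ij}t^i .$$
An *affine operator* is a non-zero operator $\alpha\partial+\beta x+\gamma$. A tempered distribution $T$, such as a probability measure, is called

- *holonomic* if $PT=0$ for some non-zero $P\in\mathbb A$;
- *split* if $PT=0$ for some product $P$ of affine operators.

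For a differential field $K$, put $K\langle y\rangle=K(y,y',y'',\dots)$. An element $y$ is *D-finite over $K$* if its derivatives span a finite-dimensional $K$-space. Equivalently, $y$ solves a non-trivial homogeneous linear differential equation over $K$. An *exponential polynomial* is a finite sum $\sum_j p_j(x)e^{\lambda_jx}$ with $p_j\in\mathbb C[x]$ and $\lambda_j\in\mathbb C$.

## 3 MMD ESTIMATORS AND CLOSED FORMS

Section 3.1 recalls where the embedding enters MMD estimation. Section 3.2 makes the word "analytical" precise.

### 3.1 Semi-Explicit MMD Estimator

Given observations $x_1,\dots,x_N$, Chamakh and Szabó (2021) estimate the squared MMD to $Q$ by
$$\frac1{N(N-1)}\sum_{i\ne j}k(x_i,x_j)-\frac2N\sum_i\mu_k(Q)(x_i)+\int\mu_k(Q)\,\mathrm dQ .$$
The last term does not involve the data. Hence, for an explicit kernel, this is a closed-form function of the observations exactly when $\mu_k(Q)$ has a closed form.

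### 3.2 Three Classes of Closed Forms

A *tower* is a chain $\mathbb C(x)=K_0\subset\dots\subset K_n$ of fields of meromorphic functions on a disc, with $K_j=K_{j-1}\langle y_j\rangle$. An analytic function belongs to one of the following classes if its restriction to some disc lies in a tower with the stated steps.

- **Elementary ($\mathcal E$):** $y_j$ is algebraic over $K_{j-1}$, or is the exponential or a logarithm of an element of $K_{j-1}$.
- **Liouvillian ($\mathcal L$):** $y_j$ is algebraic over $K_{j-1}$, or $y_j'\in K_{j-1}$, or $y_j'/y_j\in K_{j-1}$.
- **Special ($\mathcal S$):** $y_j$ is D-finite over $K_{j-1}$.

Thus $\mathcal E\subset\mathcal L\subset\mathcal S$. The class $\mathcal L$ contains the normal distribution function and the incomplete beta and gamma functions. The class $\mathcal S$ also contains Bessel, hypergeometric and Meijer $G$-functions with arbitrary constant parameters. It is closed under arithmetic, composition, differentiation and indefinite integration.

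A function on $\mathbb R$ is *locally Liouvillian* if, around each point outside a closed countable set, it is analytic and lies in a Liouvillian tower. This allows piecewise formulas.

## 4 RESULTS

Section 4.1 classifies distributions. Section 4.2 classifies kernels and discusses earlier work.

### 4.1 Distributions with an Analytical Gaussian Embedding

**Theorem 1 (Classification of distributions).** *Let $Q$ be any probability measure on $\mathbb R$, and let $\mathcal C\in\{\mathcal S,\mathcal L,\mathcal E\}$. The set*
$$\{t>0:\ \mu_{k_t}(Q)\in\mathcal C\}$$
*is either at most countable or all of $(0,\infty)$. The second case occurs*

1. *for $\mathcal C=\mathcal S$, if and only if $Q$ is holonomic;*
2. *for $\mathcal C=\mathcal L$, if and only if $Q$ is split;*
3. *for $\mathcal C=\mathcal E$, if and only if $Q$ consists of finitely many atoms and a density*
$$\sum_{j=1}^J p_j(x)e^{-a_jx^2+b_jx},\qquad J\ge0,\quad p_j\in\mathbb C[x],\quad a_j,b_j\in\mathbb C,\quad \operatorname{Re}a_j>0. \tag{1}$$

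*The statements for $\mathcal S$ and $\mathcal L$ also hold for $g_t*T$, where $T$ is any tempered distribution.*

**Remarks:**

- Only the dependence on $x$ is required to be in closed form. The length, shape and constants of the formula may depend on $t$ in any way.
- The theorem covers the Gaussian-exponentiated kernel $e^{-a(x-y)^2+bxy}$ with $a>0$, $b\ge0$. Its embedding is $e^{a(\kappa^2-1)x^2}\mu_{k_t}(Q)(\kappa x)$, where $t=1/(2a)$ and $\kappa=1+b/(2a)$.
- A positive analytic function is in $\mathcal L$ or $\mathcal S$ exactly when its logarithmic derivative is. So the theorem also identifies the laws whose Gaussian smoothings have a closed-form score.

Once an equation for $Q$ is known, one bandwidth is enough.

**Theorem 2 (Single bandwidth).** *Let $T$ be a tempered distribution with $PT=0$, where $0\ne P\in\mathbb A$. Let $t>0$ satisfy $\chi_P(t)\ne0$. If $g_t*T\in\mathcal L$, then $T$ is split. If $T$ is a probability measure and $g_t*T\in\mathcal E$, then $T$ has the form in Theorem 1(3).*

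For a general $Q$, the word "countable" in Theorem 1 cannot be improved to "finite" or "discrete".

**Theorem 3 (Exceptional bandwidths).** *There is a distribution $Q$ with a positive elementary density such that $\mu_{k_t}(Q)\in\mathcal E$ for every rational $t>0$, while $\mu_{k_t}(Q)\notin\mathcal S$ for all but countably many $t$.*

**Remarks:**

- For a non-holonomic $Q$, we do not identify the exceptional set.
- The class $\mathcal S$ in Theorem 1 cannot be enlarged to all solutions of algebraic differential equations. The law with mass proportional to $e^{-n^2}$ at $n\in\mathbb Z$ is not holonomic. Its embedding is a Gaussian times a Jacobi theta function, which solves such an equation.

### 4.2 Kernels with Analytical Embeddings for All Targets

The *skew hyperbolic secant* laws have the elementary densities
$$q_{h,\beta}(x)\propto\frac{e^{\beta x}}{\cosh(\pi x/h)},\qquad h>0,\quad|\beta|<\pi/h .$$
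Together with the Gaussian laws, they suffice to test any translation-invariant kernel.

**Theorem 4 (Classification of kernels).** *Let $k(x,y)=\psi(x-y)$ be a continuous kernel on $\mathbb R$. The following are equivalent.*

*(a) $\mu_k(Q)$ is locally Liouvillian whenever $Q$ has a locally Liouvillian density.*

*(b) $\mu_k(Q)\in\mathcal S$ for every Gaussian and every skew hyperbolic secant law $Q$.*

*(c) The line is a finite union of intervals on each of which $\psi$ is an exponential polynomial.*

**Remarks:**

- The Laplacian, half-integer Matérn, B-spline and polynomial Wendland kernels satisfy (c). The Gaussian, rational quadratic, sinc and remaining Matérn kernels do not.
- The proof gives more when $\psi$ is holonomic and (c) fails. Some skew hyperbolic secant law then has an embedding that satisfies no algebraic differential equation at all.

The **related literature** on embeddings supplies positive examples. For the Gaussian kernel, Song et al. (2008) treat Gaussian targets and Kennedy (1998) treats skew Gaussian ones. Briol et al. (2019, 2025) list further pairs. The (Gaussian-exponentiated, Gaussian) and (Matérn, beta) formulas of Chamakh and Szabó (2021) are instances of Theorem 1(3) and Theorem 4, respectively. The sufficiency directions of our theorems are easy, and that of Theorem 1(1) is a known closure property (Zeilberger, 1990). To our knowledge, the converses are new.

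The function $g_t*Q$ solves the heat equation. Buchstaber and Bunkova (2012) classify the heat solutions that are a polynomial times a centred Gaussian. They, and Buchstaber and Netay (2014), also construct solutions from prescribed ansätze. We assume no ansatz. Nested D-finite functions are studied by Jiménez-Pastor et al. (2020). Theorem 3 adapts the integrals of Mordell (1933), and other borrowed tools are credited where they are used.

## 5 APPLICATIONS

We apply the results to standard targets (Section 5.1), to two classical integrals (Section 5.2), and to standard kernels (Section 5.3).

One observation is used repeatedly. Suppose an analytic function is annihilated by a product of affine operators. Solving the first-order equations in turn shows that each continuation, near any $c\in\mathbb C$, is a polynomial in $\log(x-c)$ with meromorphic coefficients. Hence **a density with a singularity $(x-c)^\gamma$, $\gamma\notin\mathbb Z$, is not split.**

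### 5.1 Standard Targets

Table 1 gives an operator $P$ annihilating each standardized law, with products read as compositions. In every row $\chi_P$ has no positive root, so Theorem 2 applies at every bandwidth.

**Table 1:** Gaussian-kernel embeddings. The last column holds for each $t>0$.

| $Q$ | $P$ | $\chi_P(t)$ | Liouvillian? |
|---|---|---|---|
| skew Gaussian, $s\neq0$ | $(\partial+(1+s^2)x)(\partial+x)$ | $(1+(1+s^2)t)(1+t)$ | yes |
| beta$(\alpha,\beta)$ | $\partial\,x(1-x)-\alpha(1-x)+\beta x$ | $-t^2$ | iff $\alpha,\beta$ are integers |
| gamma$(\alpha)$ | $\partial\,x+x-\alpha$ | $t$ | iff $\alpha$ is an integer |
| Student$(\nu)$ | $(\nu+x^2)\partial+(\nu+1)x$ | $t^2$ | iff $\nu$ is an odd integer |

The negative cases follow from the observation. In the positive cases of the last three rows, the density is rational or piecewise an exponential polynomial, and hence split. All these embeddings lie in $\mathcal S$, and none lies in $\mathcal E$.

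The U-shaped beta laws that Chamakh and Szabó fit to loss-given-default ratios have $\alpha,\beta\in(0,1)$. So their Matérn formula has no Liouvillian counterpart for any Gaussian kernel.

### 5.2 Two Classical Integrals

The following laws are not holonomic.

- The Poisson law has infinitely many atoms, and the logistic density has infinitely many complex poles. An equation $PQ=0$ permits only finitely many singular points.
- For the Gumbel and log-normal densities $q$, the ratio $q^{(n)}/q$ has degree $n$ over $\mathbb C(x)$ in $e^{-x}$ and in $\log x$, respectively. So the derivatives of $q$ are linearly independent over $\mathbb C(x)$.

Let $Z\sim\mathcal N(0,1)$, and consider the logistic-normal integral and the log-normal Laplace transform,
$$x\mapsto\mathbb E\,\frac1{1+e^{-x-\sqrt tZ}},\qquad s\mapsto\mathbb E\exp\big(-se^{\sqrt tZ}\big).$$
The derivative of the first is $g_t*Q$ for the logistic law. After substituting $s=e^{-x}$, the derivative of the second is $g_t*Q$ for the Gumbel law. By Theorem 1, neither function is in $\mathcal S$, except possibly for countably many $t$.

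### 5.3 Standard Kernels with a Gaussian Target

For $k(x,y)=\psi(x-y)$ and $Q=\mathcal N(0,t)$ we have $\mu_k(Q)=g_t*\psi$, so Theorems 1 and 2 apply with $T=\psi$.

By the Student row of Table 1, the kernel $(1+x^2)^{-\alpha}$ gives a Liouvillian embedding if and only if $\alpha$ is an integer. The Fourier transform exchanges $x$ and $\partial$ up to constants. It therefore preserves splitness, and keeps $\chi_P$ a monomial. Hence the Matérn kernel of order $\nu$ gives a Liouvillian embedding if and only if $\nu$ is a half-integer. Both statements hold for each $t>0$.

---

# Supplementary Material

Section A proves the four theorems. It uses one algebraic proposition, which is proved in Section B. Section C states the external results.

## A PROOFS

Let $T$ be a tempered distribution and put $u_t=g_t*T$. Then $g_t*(xT)=(x+t\partial)u_t$. Let $P\mapsto P_t$ be the automorphism of $\mathbb A$ that fixes $\partial$ and sends $x$ to $x+t\partial$. It preserves total degree and permutes the affine operators. Convolution with $g_t$ is injective, so
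$$PT=0\iff P_tu_t=0 . \tag{2}$$

### A.1 Proof of Theorem 1

**Sufficiency.** If $T$ is holonomic, every $u_t$ is D-finite over $\mathbb C(x)$ by (2). If $T$ is split, $u_t$ is obtained by divisions and by solving first-order linear equations, so $u_t\in\mathcal L$. In case (3), completing the square gives $u_t\in\mathcal E$.

**Necessity.** Suppose that $u_t\in\mathcal S$ for uncountably many $t$. We show that $T$ is holonomic. Parts (2) and (3) then follow from Theorem 2, since $\chi_P$ has finitely many roots.

Put $u(x,t)=u_t(x)$. The ring $R=\mathbb Q[x,u,\partial u,\partial^2u,\dots]$ is countable and consists of real-analytic functions on $\mathbb R\times(0,\infty)$. It is stable under $\delta=2\,\partial/\partial t$, because $\delta u=\partial^2u$.

A non-zero element of $R$ vanishes identically in $x$ for only countably many $t$. So we may choose $t_0$ such that $u_{t_0}\in\mathcal S$ and evaluation at $t_0$ is injective on $R$. The field $\mathbb Q(x)\langle u_{t_0}\rangle$ then inherits a derivation $\delta$ that commutes with $\partial$ and satisfies
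$$\delta x=0,\qquad\delta u_{t_0}=u_{t_0}''.$$
Embed this field in a field $\mathcal U$ as in Section B.1, with field of $\partial$-constants $F$.

That $u_{t_0}$ lies in a tower of a given shape is an existential statement about $(x,u_{t_0})$. It asserts that some constants and some $y_1,\dots,y_n$ satisfy finitely many differential equations and inequations with rational coefficients. By Theorem C4, it also holds in a differentially closed extension of $(\mathcal U,\partial)$ with constants $F$. Every linear equation over $\mathcal U$ already has a full solution space in $\mathcal U$, so the $y_j$ lie in $\mathcal U$ by induction.

By Proposition B, finitely many of the elements $x^iu_{t_0}^{(j)}$ are linearly dependent over $F$. Their Wronskian therefore vanishes. It belongs to $\mathbb Q(x)\langle u_{t_0}\rangle$, so the same functions are linearly dependent over $\mathbb C$. By (2), $T$ is holonomic. ∎

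### A.2 Proof of Theorem 2

Let $n$ be the total degree of $P$. The coefficient of $\partial^n$ in $P_t$ is $\chi_P(t)$, so
$$P_t/\chi_P(t)=\partial^n+\sum_{j=1}^nc_j(x)\partial^{n-j},\qquad\deg c_j\le j .$$
All solutions of $P_ty=0$ are entire. Gronwall's inequality for the vector $(y^{(j)}/\rho^j)_{j<n}$ on the disc $|x|\le\rho$, $\rho\ge1$, gives
$$|y(x)|\le Ce^{C|x|^2}. \tag{3}$$
The solutions generate a Picard–Vessiot extension $K$ of $\mathbb C(x)$. Its group $G$ is connected, because an algebraic function that is meromorphic on $\mathbb C$ is rational.

**Liouvillian case.** Let $K_0\subset\dots\subset K_l$ be a Liouvillian tower containing $u_t$, and put $G_j=\operatorname{Gal}(KK_j/K_j)\subset G$. Each step of the tower is finite, or is a Picard–Vessiot extension with commutative group. Hence $G_{j+1}^\circ$ contains the derived group of $G_j^\circ$, where $\circ$ denotes the identity component.

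It follows that the $l$-th derived group of $G$ fixes $u_t$. Being normal, it acts trivially on the span $W$ of the $G$-orbit of $u_t$. By the Lie–Kolchin theorem, $G$ acts on $W$ by triangular matrices.

Let $y\in W$ be a common eigenvector. Then $y'/y\in\mathbb C(x)$, so $y$ has finitely many zeros. By (3) and Hadamard's theorem, $y=pe^r$ with $p,r$ polynomials and $\deg r\le2$.

The operator $(\partial-r')^{1+\deg p}$ annihilates $y$ and commutes with $G$. It maps $W$ onto a space of smaller dimension, which again has a triangular action and consists of entire functions obeying a bound (3). By induction, a product of operators $\partial-r'$ with $\deg r\le2$ annihilates $u_t$. By (2), $T$ is split.

**Elementary case.** Call $\sum_jp_je^{r_j}$ a *Gaussian sum* if the $p_j$ are polynomials and the $r_j$ are distinct polynomials of degree at most two without constant term.

An elementary function $v$ annihilated by a product as above is a Gaussian sum. Indeed, let $\partial-r'$ be the rightmost factor. By induction on the number of factors, $(\partial-r')v$ is a Gaussian sum. So is $(ve^{-r})'$, and Theorem C5 shows that $ve^{-r}$ is one too.

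Next, the terms of a Gaussian sum $f$ cannot cancel at infinity. Let $x^de^{\rho(x)}$ be the largest order of growth among the $|p_je^{r_j}|$ as $x\to+\infty$. Then
$$f(x)=x^de^{\rho(x)}\Big(\sum_{j\in J}c_je^{i\operatorname{Im}r_j(x)}+o(1)\Big),$$
with distinct phases and $c_j\ne0$. The mean square of the bracket over $[1,R]$ tends to $\sum|c_j|^2>0$. The same argument applies at $-\infty$.

Thus, if $f$ is bounded on $\mathbb R$, so is each term. Each term then either has Gaussian decay or is a *chirp* $ce^{i(\alpha x^2+\beta x)}$ with real $\alpha,\beta$. If $f$ is also integrable, its mean square tends to zero, and there are no chirps.

Now let $T=Q$. The Gaussian sum $u_t$ is bounded and integrable, so all its terms decay. Hence $\widehat Q(\omega)=e^{t\omega^2/2}\widehat u_t(\omega)$ is a bounded Gaussian sum. Under Fourier inversion, its chirps with $\alpha=0$ give finitely many atoms, and its other terms give a bounded Gaussian sum. The latter is the density of a finite measure, so it has the form (1). ∎

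### A.3 Proof of Theorem 3

Let $c=(1+i)\sqrt\pi$, so that $c^2=2\pi i$. The function $b(y)=1/(1+e^{cy})$ has period $c$, has simple poles at $(\mathbb Z+\frac12)c$, and is bounded on $\mathbb R$. Choose $M>\sup_{\mathbb R}|b|$ and put
$$q(y)\propto e^{-y^2}\big(M+\operatorname{Re}b(y)\big).$$
The continuation of $q$ has infinitely many poles, so this law is not holonomic. Theorem 1 gives the negative assertion.

For the positive assertion, let $A=1+1/(2t)$ and $I(\xi)=\int e^{-Ay^2+\xi y}b(y)\,\mathrm dy$. The embedding is proportional to
$$e^{-x^2/(2t)}\Big[M\sqrt{\pi/A}\,e^{\xi^2/(4A)}+\tfrac12I(\xi)+\tfrac12\overline{I(\bar\xi)}\Big],\qquad\xi=x/t .$$
It suffices to show that $I$ is elementary. We have
$$I(\xi)+I(\xi+c)=\sqrt{\pi/A}\,e^{\xi^2/(4A)},\qquad I(\xi)-e^{c\xi-Ac^2}I(\xi-2Ac)=\kappa e^{c\xi/2}$$
for a constant $\kappa$. The first identity is immediate. The second follows by moving the contour to $\mathbb R+c$, across the single pole $c/2$.

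For rational $t$, write $2A=m/n$ with positive integers $m,n$. Apply the second identity $n$ times and the first $m$ times. This gives
$$I(\xi)=\kappa'e^{nc\xi}I(\xi)+\text{an elementary function},$$
with $\kappa'$ constant. Solving for $I$ proves the claim. ∎

### A.4 Proof of Theorem 4

**(c) ⇒ (a).** Choose a non-zero constant-coefficient operator $L$ that annihilates every piece of $\psi$. Then $L\psi$ is a finite combination of point masses and their derivatives. So $L(\psi*q)$ is a finite combination of translates of $q$ and its derivatives. Outside a closed countable set this is Liouvillian, and so is $\psi*q$, because $L$ is a product of first-order factors.

**(a) ⇒ (b)** is immediate.

**(b) ⇒ (c).** The function $\psi$ is bounded, and $g_t*\psi\in\mathcal S$ for all $t$. By Theorem 1, $P\psi=0$ for some $P\ne0$. The real zeros of the leading coefficient of $P$ cut $\mathbb R$ into finitely many intervals on which $\psi$ is analytic.

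Fix one of these intervals. Choose an open subinterval $I$ such that the vertical strip $S=I+i\mathbb R$ contains no zero of that coefficient. Then $\psi|_I$ extends to a holomorphic function $\phi$ on $S$. We show that $\phi$ is an exponential polynomial.

*Step 1: a difference equation.* Fix $h>0$, and let $\sigma$ be the shift $z\mapsto z+ih$ acting on meromorphic functions on $S$. Put $q=q_{h,\beta}$ and $\lambda=-e^{i\beta h}$. Then $q(z+ih)=\lambda q(z)$, and $q$ has simple poles at $ih(\mathbb Z+\frac12)$.

The integral $J(z)=\int\psi(y)q(z-y)\,\mathrm dy$ is holomorphic off the lines $\operatorname{Im}z\in h(\mathbb Z+\frac12)$, and $J(z+ih)=\lambda J(z)$. On $|\operatorname{Im}z|<h/2$ it is the embedding $\mu$.

Deforming the contour over $I$ continues $\mu$ across $I+ih/2$. By the residue theorem, the continuation is $J(z)+c\,\phi(z-ih/2)$ with $c\ne0$. Thus $\mu(z+ih)=\lambda\mu(z)+c\,\phi(z+ih/2)$, and this identity extends $\mu$ to all of $S$. The function $f(z)=\mu(z-ih/2)/c$ satisfies
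$$\sigma f=\lambda f+\phi . \tag{4}$$
Since $\mu\in\mathcal S$ and a tower involves finitely many constants, $\mathbb Q\langle f\rangle$ has finite transcendence degree over $\mathbb Q$.

*Step 2: a linear relation.* This step follows the method of Hölder (1887); see also Hardouin and Singer (2008). Let $E$ be the field generated over $\mathbb Q$ by all $\sigma^j\phi^{(l)}$, with $j\in\mathbb Z$ and $l\ge0$. It is countable and does not depend on $\beta$. Choose $\beta$ so that $\lambda$ is transcendental over $E$.

Let $r$ be minimal such that $f,\dots,f^{(r)}$ are algebraically dependent over $E(\lambda)$. Their ideal of relations is principal. Write a generator as a sum of homogeneous parts $R=R_d+R_{d-1}+\cdots$, with one coefficient of $R_d$ equal to $1$. By (4),
$$R^\sigma(\lambda y_0+\phi,\dots,\lambda y_r+\phi^{(r)})$$
is also a relation of degree $d$, where $R^\sigma$ means that $\sigma$ is applied to the coefficients. It therefore equals $\lambda^dR$. Comparing degrees $d$ and $d-1$ gives
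$$R_d^\sigma=R_d,\qquad\sum_l\phi^{(l)}\frac{\partial R_d}{\partial y_l}=\lambda R_{d-1}-R_{d-1}^\sigma .$$
Take the coefficient of a monomial that occurs in some $\partial R_d/\partial y_l$. This yields
$$\sum_lc_l\phi^{(l)}=\lambda g-\sigma g, \tag{5}$$
where $g,c_l\in E(\lambda)$, and the $c_l$ are $\sigma$-invariant and not all zero.

*Step 3: eliminating $\lambda$.* The shift acts coefficientwise on rational functions of $\lambda$. So the monic denominators of the $c_l$ are $\sigma$-invariant, and we may clear them in (5).

Let $B$ then be the monic denominator of $g$. By (5), $\sigma B$ is the denominator of $\lambda g$. It divides $B$ and has the same degree, so $\sigma B=B$. After multiplying by $B$, we may write $g=\sum g_j\lambda^j$ and $c_l=\sum c_{jl}\lambda^j$ as polynomials.

Now $\sum_lc_{jl}\phi^{(l)}=g_{j-1}-\sigma g_j$. Applying $\sigma^j$ and summing over $j$ gives
$$\sum_{j,l}c_{jl}\,\sigma^j\phi^{(l)}=0,$$
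with $\sigma$-invariant coefficients that are not all zero.

*Step 4: letting $h\to0$.* Apply powers of $\sigma$ to the last relation. For each $h>0$ there is thus an $n$ such that
$$\det\Big[\phi^{(l)}\big(z+i(j+p)h\big)\Big]_{\,0\le p<n^2;\ \ 0\le j,l<n}=0\qquad(z\in S), \tag{6}$$
with rows indexed by $p$ and columns by $(j,l)$. One value of $n$ serves uncountably many $h$. The determinant is analytic in $h\in\mathbb R$, so this value serves all $h$. Put $N=n^2$.

The functions $w^le^{jw}$, $0\le j,l<n$, form a fundamental system of a constant-coefficient equation of order $N$. Hence for each $m<N$ there are constants with $\sum_{j,l}\gamma_{mjl}w^le^{jw}=w^m+O(w^N)$. By Taylor's formula,
$$(ih)^{-m}\sum_{j,l}\gamma_{mjl}(ih)^l\phi^{(l)}(z+ijh)\longrightarrow\phi^{(m)}(z)\qquad(h\to0),$$
locally uniformly on $S$.

Form these combinations of the columns in (6). Then replace row $p$ by $(ih)^{-p}(\sigma-1)^p$ applied to row $0$. In the limit,
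$$\det\big[\phi^{(m+p)}\big]_{0\le m,p<N}=0 .$$
This is the Wronskian of $\phi,\dots,\phi^{(N-1)}$. These functions are therefore linearly dependent over $\mathbb C$, and $\phi$ is an exponential polynomial. ∎

## B CLOSED FORMS AND THE HEAT EQUATION

Section B.1 states the proposition used above. Section B.2 proves five lemmas, and Section B.3 combines them.

### B.1 Statement

Let $\mathcal U$ be a field of characteristic zero with commuting derivations $\partial$ (also written as a prime) and $\delta$. Let $F=\ker\partial$, and let $x\in\mathcal U$ satisfy $x'=1$ and $\delta x=0$. We assume that

- $\mathcal U$ is algebraically closed;
- every system $Y'=AY$ over $\mathcal U$ has an invertible solution over $\mathcal U$;
- every system $\delta Z=BZ$ over $F$ has an invertible solution over $F$.

Every field of characteristic zero with two commuting derivations has such an extension. Adjoin matrices of indeterminates $\delta^iY$ with $\partial\delta^iY=\delta^i(AY)$, and matrices $Z$ with $Z'=0$ and $\delta Z=BZ$. Then take the algebraic closure and iterate.

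Put $H=\delta-\partial^2$. A *base field* is a subfield of $\mathcal U$ that contains $F(x)$ and is stable under both derivations. For a base field $E$, let
$$\mathcal H(E)=\{u\in\mathcal U:\ Hu=0\text{ and $u$ is D-finite over }E\}.$$
D-finiteness and the notation $K\langle y\rangle$ always refer to $\partial$.

**Proposition B.** *Let $F(x)=K_0\subset\dots\subset K_n\subset\mathcal U$, where $K_j=K_{j-1}\langle y_j\rangle$ and $y_j$ is D-finite over $K_{j-1}$. If $u\in K_n$ and $Hu=0$, then $u$ is D-finite over $F(x)$.*

The $K_j$ need not be stable under $\delta$. This is what allows the formula in Theorem 1 to depend arbitrarily on the bandwidth.

### B.2 Auxiliary Results

An equation over the algebraic closure $\bar E$ has its coefficients in a finite extension of $E$. Therefore
$$\mathcal H(\bar E)=\mathcal H(E). \tag{7}$$

Consider a finite-dimensional vector space $M$ over a field with commuting derivations $\partial,\delta$. Suppose that $\partial,\delta$ act on $M$ as commuting additive maps obeying the Leibniz rule. We call $M$ a *heat module* if it is spanned by the derivatives of a vector $u\ne0$ with $Hu=0$. Every non-zero $u\in\mathcal H(K)$ generates a heat module over $K$.

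With $m=\dim M$, define scalars $a_i$ and $b_{nj}$ by
$$Lu=0,\quad L=\partial^m+a_1\partial^{m-1}+\dots+a_m,\qquad u^{(n)}=\sum_{j<m}b_{nj}u^{(j)} .$$
The vector $u$ is D-finite over a subfield exactly when the $b_{nj}$ span a finite-dimensional space over that subfield. Any $\partial$-stable ring containing the $a_i$ contains all the $b_{nj}$.

The Leibniz rule gives
$$HL-LH=\sum_i\big[(Ha_i)\partial^{m-i}-2a_i'\partial^{m-i+1}\big].$$
The right side has order at most $m$ and annihilates $u$, so it equals $-2a_1'L$. With $a_{m+1}=0$, we obtain
$$LH=(H+2a_1')L, \tag{8}$$
$$2a_{i+1}'-2a_1'a_i=Ha_i\qquad(1\le i\le m). \tag{9}$$
These are the Sato equations for the second flow (Ohta et al., 1988).

Call $\theta$ a *joint primitive* over $E$ if $\theta',\delta\theta\in E$, and a *joint exponential* if $\theta'/\theta,\ \delta\theta/\theta\in E$.

In Lemmas 1 and 2, $E$ is an algebraically closed base field, $\theta\notin E$ is of one of these two types, and $0\ne u\in\mathcal H(E(\theta))$. Thus the $a_i$ and $b_{nj}$ are rational functions of $\theta$. We bound their poles.

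**Lemma 1 (No pole at infinity).** *Every $a_i$ has degree at most $0$ in $\theta$.*

*Proof.* We work over the fields $E((\theta^{-1/e}))$, $e\ge1$, where $\deg$ is the largest exponent of $\theta$. Both derivations extend termwise, and neither increases the degree. Call $s=\max_i(\deg a_i)/i$ the *slope* of a heat module over such a field.

Suppose some heat module has positive slope. Choose one, $M$, of least dimension $m$, and enlarge $e$ so that $es$ is an integer.

*Step 1: $\deg a_m=ms$.* We use the slope decomposition familiar from $p$-adic differential equations (Kedlaya, 2010). For $y=\sum_{j<m}f_ju^{(j)}$, put $\deg y=\max_j(\deg f_j+js)$. If $\deg y\le r$, let $[y]_r\in E^m$ list the coefficients of $\theta^{r-js}$ in the $f_j$. We call $[y]_{\deg y}$ the leading vector of $y$. Since $s>0$,
$$\deg\partial y\le r+s,\qquad[\partial y]_{r+s}=C[y]_r .$$
Here $C$ is the companion matrix of $X^m+\sum\bar a_iX^{m-i}$, and $\bar a_i$ is the coefficient of $\theta^{is}$ in $a_i$. By the definition of $s$, the matrix $C$ is not nilpotent.

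Suppose $\bar a_m=0$. Then $E^m=V_0\oplus V_1$ with both parts non-zero, where $C$ is nilpotent on $V_0$ and invertible on $V_1$. Define
$$M_0=\{y\in M:\ \deg\partial^ny-ns\to-\infty\}.$$
This is a $\partial$-stable subspace, by the Leibniz rule and $s>0$. It is $\delta$-stable, since $\delta$ commutes with $\partial$ and raises degrees by at most $2s$. The leading vectors of its elements lie in $V_0$.

We claim that $M_0\ne0$. Start with $y_0$ of degree $0$ and leading vector in $V_0$, so that $\deg\partial^my_0\le ms-1/e$. Suppose that $\deg\partial^ny_{j-1}\le ns-j/e$ for some $n$. After increasing $n$ by $m$, we have
$$[\partial^ny_{j-1}]_{ns-j/e}\in V_1=C^nV_1 .$$
Subtracting a suitable vector of degree at most $-j/e$ from $y_{j-1}$ therefore gives $y_j$ with $\deg\partial^ny_j\le ns-(j+1)/e$. The $y_j$ converge to a non-zero element of $M_0$.

Now take $y$ of degree $0$ with leading vector in $V_1$. Comparing leading vectors shows that $\deg(\partial^ny-w)\ge ns$ for every $w\in M_0$.

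On the other hand, $M/M_0$ is a heat module of smaller dimension, so its slope is at most $0$. The classes of the $\partial^ny$ then have coordinates of bounded degree in a fixed basis. Hence they have representatives of bounded degree, which is a contradiction. So $\bar a_m\ne0$.

*Step 2: joint exponentials.* Equation (9) with $i=m$ gives $\deg a_1'\le0$. The other equations then give $\deg a_{i+1}'\le is$. In particular $\deg a_m'<ms$, so $(\bar a_m\theta^{ms})'=0$. The $e$-th power of $\bar a_m\theta^{ms}$ thus lies in $F\subset E$. This contradicts the transcendence of $\theta$.

*Step 3: joint primitives.* Let $z$ be a new variable annihilated by both derivations, and put $\epsilon=z^{-1/e}$. The substitution $\theta^r\mapsto z^r(1+\theta/z)^r$ commutes with both derivations. So the series
$$\tilde a_i=z^{-is}a_i(\theta+z)\in E[\theta][[\epsilon]]$$
satisfy, by (9),
$$\tilde a_1'=-\epsilon^{es}\,\frac{H\tilde a_m}{2\tilde a_m},\qquad\tilde a_{i+1}'=\tilde a_1'\tilde a_i+\tfrac12\epsilon^{es}H\tilde a_i .$$
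Here $\tilde a_m$ is a unit by Step 1, and $es\ge1$.

It follows that the constant terms of the $\tilde a_i$ lie in $F$. Moreover, the coefficient of $\epsilon^n$ in $\tilde a_i'$ is a polynomial over $F$ in the coefficients of lower order and their $\partial$- and $\delta$-derivatives. The ring $F[x]$ is stable under $\partial$, $\delta$ and $\partial$-antiderivatives. By induction, all coefficients of all $\tilde a_i$ lie in $F[x]\subset E$.

But the coefficient of $\epsilon^e$ in $\tilde a_m$ is $ms\,\bar a_m\theta$ plus an element of $E$. This is a contradiction. ∎

**Lemma 2 (Finite poles have bounded order).** *Let $c\in E$, with $c\ne0$ in the exponential case. The orders of the poles of the $b_{nj}$ at $\theta=c$ are bounded uniformly in $n$.*

*Proof.* Put $\pi=\theta-c$, and write $f|_c$ for the value of $f\in E(\theta)$ at $\theta=c$. We have $\pi'|_c\ne0$, since otherwise $\theta-c$ or $\theta/c$ would lie in $F$. Hence the Taylor map
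$$\iota(f)=\sum_{n\ge0}f^{(n)}|_c\,\frac{w^n}{n!}$$
preserves orders of vanishing and extends to an embedding $E(\theta)\to E((w))$. It turns $\partial$ into the $E$-linear derivation $\mathrm d/\mathrm dw$.

Let $\kappa=(\delta\pi)|_c/\pi'|_c$, and let $\tau$ be the derivation $\delta-\kappa\partial$ of $E$. For $f$ regular at $c$,
$$(\delta f)|_c=\tau(f|_c)+\kappa f'|_c ,$$
as one checks on $E$ and on $\pi$. So $\iota$ turns $\delta$ into $\tau+\kappa\,\mathrm d/\mathrm dw$, with $\tau$ acting on coefficients.

Extend $\tau$ to the ring $\mathcal R$ of Theorem C3 by
$$\tau\log w=0,\qquad\tau w^\rho=(\tau\rho)\,w^\rho\log w,\qquad\tau e^r=(\tau r)\,e^r .$$
It commutes with $\mathrm d/\mathrm dw$. By (8), $H$ preserves the $m$-dimensional solution space $V\subset\mathcal R$ of $\iota(L)$.

We claim that $V\subset E[[w]]$. All the operators preserve the summands of $\mathcal R$, so it suffices to consider a non-zero $y\in V$ in a single summand. Define its *order* as the lowest exponent in its Puiseux factor.

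- Suppose $r\ne0$, with lowest exponent $-\gamma$. Then $\mathrm d/\mathrm dw$ lowers the order by exactly $\gamma+1$, and $\tau$ lowers it by at most $\gamma$. So $H$ lowers it by exactly $2\gamma+2$.
- Suppose $r=0$ and $y\notin E[[w]]$. Compute orders after discarding the terms that lie in $E[[w]]$. For a polynomial $p$, the derivative of $w^\alpha p(\log w)$ is $w^{\alpha-1}(\alpha p+p')(\log w)$. Hence $\mathrm d/\mathrm dw$ lowers the order by exactly $1$, while $\tau$ does not lower it. So $H$ lowers it by exactly $2$.

In both cases the elements $H^ny\in V$, $n\ge0$, are linearly independent. This is impossible, and the claim follows.

Let $y_1,\dots,y_m$ be a basis of $V$, with Wronskian $W\ne0$. Then $y_l^{(n)}=\sum_j\iota(b_{nj})y_l^{(j)}$. By Cramer's rule, $W\iota(b_{nj})\in E[[w]]$ for all $n$ and $j$. ∎

**Lemma 3 (One transcendental step).** *If $\theta$ is a joint primitive or joint exponential over a base field $E$, then $\mathcal H(E(\theta))=\mathcal H(E)$.*

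*Proof.* By (7), we may assume that $E$ is algebraically closed and $\theta\notin E$. Let $0\ne u\in\mathcal H(E(\theta))$. The local ring at each point of the projective $\theta$-line is $\partial$-stable. So the $b_{nj}$ can have poles only at the finitely many poles of the $a_i$.

Lemma 1 excludes $\infty$. In the exponential case, applying it to $1/\theta$ also excludes $0$. Lemma 2 bounds the orders of the remaining poles. Rational functions with these restrictions form a finite-dimensional $E$-space, so $u\in\mathcal H(E)$. ∎

**Lemma 4 (Linear systems in both derivations).** *Let $E$ be an algebraically closed base field. Let $K=E(Y)\subset\mathcal U$, where $Y$ is invertible, $Y'=AY$ and $\delta Y=BY$, with $A,B$ over $E$. Then $\mathcal H(K)=\mathcal H(E)$.*

*Proof.* The extension $K/E$ is Picard–Vessiot for the pair $(\partial,\delta)$, with connected group. By the Jordan decomposition, its Lie algebra has a basis $\xi_1,\dots,\xi_d$ in which each $\xi_i$ is tangent to a subgroup $\mathbb G_a$ or $\mathbb G_m$.

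View the $\xi_i$ as derivations of $K$, and put $E_i=\ker\xi_i$. By Theorem C1, $\bigcap_iE_i=E$, and $K$ is generated over the base field $E_i$ by a joint primitive or joint exponential.

Let $0\ne u\in\mathcal H(K)$, and let $N\subset K$ be the $E$-span of the $b_{nj}$. By Lemma 3, $E_iN$ has finite dimension $m_i$ over $E_i$. The Wronskian with respect to $\xi_i$ gives a monic operator in $K[\xi_i]$ of order $m_i$ that annihilates $N$.

The commutators of the $\xi_i$ are linear combinations of the $\xi_i$. By induction on length, every word in the $\xi_i$ therefore acts on $N$ as a $K$-linear combination of the monomials
$$\xi^\alpha=\xi_1^{\alpha_1}\cdots\xi_d^{\alpha_d},\qquad0\le\alpha_i<m_i .$$

Let $f_1,\dots,f_l\in N$ be $E$-independent. We claim that the vectors $(\xi^\alpha f_j)_\alpha$ are $K$-independent. Otherwise, take a shortest relation among them, with one coefficient equal to $1$. It holds for all words. Applying $\xi_i$ gives a shorter relation, unless every coefficient is annihilated by $\xi_i$. So the coefficients lie in $E$, and $\alpha=0$ gives a contradiction.

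Thus $\dim_EN\le\prod_im_i$, and $u\in\mathcal H(E)$. ∎

**Lemma 5 (Free dependence on $\delta$).** *Let $E\subset K$ be base fields, where $K$ is an increasing union of $\partial$-stable fields $K_n\supset E$. Suppose that the elements $\delta^iz_j$, with $i\ge0$ and $1\le j\le d$, are algebraically independent over $E$. Suppose also that $K_n$ is algebraic over $E(\delta^iz_j:i\le n,\ j\le d)$. Then $\mathcal H(K)=\mathcal H(E)$.*

*Proof.* Let $0\ne u\in\mathcal H(K)$, with all $a_i$ in $K_n$. By (9), the field $E\langle a_1,\dots,a_m\rangle\subset K_n$ is $\delta$-stable.

Suppose some $a_i$ is transcendental over $E$. Regard it as an algebraic function of the $\delta^lz_j$, and choose a variable $\delta^lz_j$ on which it depends, with $l$ maximal. By the chain rule, $\delta^ra_i$ depends on $\delta^{l+r}z_j$. For $l+r>n$ this contradicts $\delta^ra_i\in K_n$. So all $a_i$ are algebraic over $E$, and (7) applies. ∎

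### B.3 Proof of Proposition B

By Zorn's lemma, there is a maximal base field $E$ with $\mathcal H(E)=\mathcal H(F(x))$. We show that $E$ contains every element of $\mathcal U$ that is D-finite over $E$. The tower in the proposition then lies in $E$, and $u\in\mathcal H(E)=\mathcal H(F(x))$.

By (7) and Lemma 3, $E$ is algebraically closed and contains all joint primitives and joint exponentials over itself.

**Primitives.** Let $\theta'\in E$, so that $(\delta^i\theta)'\in E$ for all $i$. If the $\delta^i\theta$ were algebraically independent over $E$, Lemma 5 would contradict maximality. By Theorem C2, some non-trivial $F$-linear combination of $\theta,\dots,\delta^r\theta$ lies in $E$. Take $r$ minimal.

If $r\ge1$, the vector $\Theta=(\theta,\dots,\delta^{r-1}\theta)^\top$ satisfies $\delta\Theta=B\Theta+b$, with $B$ over $F$ and $b$ over $E$. Choose an invertible $Z$ over $F$ with $\delta Z=BZ$. The entries of $Z^{-1}\Theta$ are joint primitives, so they lie in $E$. In every case $\theta\in E$.

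**Exponentials.** Let $\theta'/\theta\in E$. Then $(\delta\theta/\theta)'=\delta(\theta'/\theta)\in E$, so $\delta\theta/\theta\in E$ by the previous case. Thus $\theta$ is a joint exponential, and $\theta\in E$.

**General equations.** Suppose some element outside $E$ is D-finite over $E$. Its equation defines a $\partial$-Picard–Vessiot extension inside $\mathcal U$ with non-trivial connected group. This group has a quotient that is $\mathbb G_a$, $\mathbb G_m$ or simple, and the first two have just been excluded.

So there is a Picard–Vessiot extension $K\ne E$ whose group $G$ is simple. Realize $G$ as a matrix group defined over $\mathbb Q$, of dimension $d$, with Lie algebra $\mathfrak g$ over $F$. By Theorem C1, $K=E(Y)$ with $Y\in G(K)$ and $Y'=AY$, where $A$ is a matrix over $E$.

The following dichotomy is essentially due to Cassidy (1989); see also Cassidy and Singer (2007). We include the argument. Put
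$$\mathbf Y=\sum_{i\ge0}\frac{\epsilon^i}{i!}\,\delta^iY\in G(\mathcal U[[\epsilon]]),$$
and define $\mathbf A$ from $A$ in the same way. Then $\mathbf Y'=\mathbf A\mathbf Y$.

Hence $K^{(n)}=E(Y,\delta Y,\dots,\delta^nY)$ is a $\partial$-Picard–Vessiot extension of $E$. The map $\sigma\mapsto\mathbf Y^{-1}\sigma(\mathbf Y)$ identifies its group $G_n$ with a closed subgroup of $G(F[\epsilon]/\epsilon^{n+1})$, and the maps $G_{n+1}\to G_n$ are onto. The kernel of $G_1\to G_0=G(F)$ is a $G$-invariant subspace of $\mathfrak g$. It is therefore $\mathfrak g$ or $0$.

*Case 1: the kernel is $\mathfrak g$.* For every $\xi\in\mathfrak g$, the Lie algebra of $G_n$ contains elements $\xi+O(\epsilon)$ and $\epsilon\xi+O(\epsilon^2)$. Since $[\mathfrak g,\mathfrak g]=\mathfrak g$, it is all of $\mathfrak g[\epsilon]/\epsilon^{n+1}$. So $K^{(n)}$ has transcendence degree $(n+1)d$ over $E$.

Let $z_1,\dots,z_d$ be a transcendence basis of $K/E$. The field $K^{(n)}$ is algebraic over $E(\delta^iz_j:i\le n,\ j\le d)$, so the $\delta^iz_j$ are algebraically independent. Lemma 5, applied to $\bigcup_nK^{(n)}$, contradicts maximality.

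*Case 2: the kernel is $0$.* Then $G_1$ is the graph of an algebraic cocycle $G\to\mathfrak g$. Representations of $G$ are completely reducible, so this cocycle is a coboundary. Thus there is $\xi\in\mathfrak g$ with
$$(1+\epsilon\xi)^{-1}G_1(1+\epsilon\xi)=G(F).$$
Each automorphism of $K^{(1)}$ therefore multiplies $Y$ and $\delta Y+Y\xi$ on the right by the same matrix. So $B=(\delta Y+Y\xi)Y^{-1}$ has its entries in $E$.

Choose an invertible $Z$ over $F$ with $\delta Z=\xi Z$. Then $K=E(YZ)$, and
$$(YZ)'=A\,YZ,\qquad\delta(YZ)=B\,YZ .$$
Lemma 4 contradicts maximality. ∎

## C EXTERNAL STATEMENTS

All fields in this section have characteristic zero.

**Theorem C1 (Picard–Vessiot theory; Kolchin, 1973, Ch. VI; van der Put and Singer, 2003, Ch. 1 and App. D).** Let $E$ have finitely many commuting derivations and an algebraically closed field of common constants. Let $K=E(Y)$ have the same constants, where $Y$ is an invertible solution of a linear system over $E$ for each derivation. Such a $K$ is called a Picard–Vessiot extension.

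1. Its differential automorphisms over $E$ form a linear algebraic group $G$ of dimension $\operatorname{trdeg}(K/E)$. The group is connected if and only if $E$ is algebraically closed in $K$.
2. Closed subgroups correspond to intermediate differential fields. Normal ones correspond to Picard–Vessiot subextensions, whose groups are the quotients.
3. If $E'\supset E$ and $KE'$ has no new constants, then $\operatorname{Gal}(KE'/E')=\operatorname{Gal}(K/K\cap E')$.
4. The Lie algebra of $G$ acts on $K$ by $E$-derivations. The fixed field of a connected closed subgroup is the common kernel of its Lie algebra.
5. If $G$ is the additive group $\mathbb G_a$ or the multiplicative group $\mathbb G_m$, then $K=E(\theta)$, where all first derivatives, respectively all logarithmic derivatives, of $\theta$ lie in $E$.
6. If $E$ is algebraically closed, then for any faithful matrix realization of $G$ one can choose $Y\in G(K)$, with $G$ acting by right multiplication.

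**Theorem C2 (Ostrowski; see Kolchin, 1968).** Let $\theta_1,\dots,\theta_n$ lie in a differential extension of $E$ with the same constants, and suppose that all $\theta_i'\in E$. If the $\theta_i$ are algebraically dependent over $E$, then a non-trivial linear combination of them with constant coefficients lies in $E$.

**Theorem C3 (Formal solutions; van der Put and Singer, 2003, §§3.1–3.2).** Let $E$ be algebraically closed, and let $\mathcal P$ be the field of Puiseux series in $w$ over $E$. Put
$$\mathcal R=\bigoplus_{r,\rho}e^rw^\rho\,\mathcal P[\log w].$$
Here $r$ runs over finite $E$-linear combinations of negative rational powers of $w$, and $\rho$ runs over representatives of $E/\mathbb Q$, including $0$. Equip $\mathcal R$ with the $E$-linear derivation $\mathrm d/\mathrm dw$. Every linear differential operator of order $m$ over $E((w))$ has an $m$-dimensional space of solutions in $\mathcal R$, and any basis of it has non-zero Wronskian.

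**Theorem C4 (Differential elimination; see Marker, 1996).** The theory of ordinary differentially closed fields has quantifier elimination. In particular, a finite system of differential equations and inequations over a differential field that is solvable in one extension is solvable in every differentially closed extension. A differential field with algebraically closed constants has a differentially closed extension with the same constants.

**Theorem C5 (Liouville; see Ritt, 1948, Ch. III).** Let $p_j,r_j\in\mathbb C[x]$, where no two $r_j$ differ by a constant. If $\sum_jp_je^{r_j}$ has an elementary antiderivative, then it has one of the form $\sum_j\tilde p_je^{r_j}$ with $\tilde p_j\in\mathbb C[x]$.
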